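# D-gap functions at infinity and the distance to ill-posedness of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** D-gap functions are studied on arbitrary closed convex sets, for continuously differentiable bifunctions $f$ such that $f(x,\cdot)$ is convex and $\nabla_y f(\cdot,y)$ is monotone on the whole space. For the Euclidean regularization, the lower limit of the D-gap function at infinity is computed exactly. It is a weighted squared distance to the nearest perturbed problems whose solvability differs from that of the given one, where a perturbation consists of a shift and a linear term. As a consequence, all the sublevel sets are bounded if and only if every linear perturbation is solvable. If the problem has no solution, the same number is the infimum of the D-gap function, and every minimizing sequence identifies the smallest limit of solvable perturbations. Finally, a known D-gap descent method is shown to stall on a strongly monotone problem over any given unbounded set. A variant is proved to approach the solution set whenever this set is nonempty and bounded and the starting point $x^0$ is a feasible point with $f(x^0,\cdot)$ bounded below on the feasible region.

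**Keywords:** Equilibrium problem, D-gap function, sublevel sets, distance to ill-posedness, monotonicity.

## 1 Introduction

The subject of this paper is the *equilibrium problem*

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\qquad \forall\, y\in C, \tag{EP}$$

over a nonempty, closed and convex set $C\subset\mathbb R^n$ which may be unbounded. Variational inequalities, given by $f(x,y)=\langle F(x),y-x\rangle$, are a special case, as are convex programs and Nash games (see [4]). We always assume that $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuously differentiable, that $f(x,x)=0$ on $C$, and that $f(x,\cdot)$ is convex for every $x\in\mathbb R^n$.

The D-gap function $\varphi_{\alpha,\beta}$, where $0<\alpha<\beta$, turns *(EP)* into an unconstrained minimization problem. It is due to [11, 17] for variational inequalities and to [9, 18] for *(EP)*. Building on [16], Bigi and Passacantando [5] devised a descent method which updates $\alpha$ and $\beta$ and converges when $C$ is bounded and the mappings $\nabla_xf(x,\cdot)$ are monotone. For an unbounded $C$ their theorem has two more hypotheses: the sublevel sets of the D-gap functions are bounded, and so are the values of $\beta$ that the run happens to generate.

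Several sufficient conditions for bounded sublevel sets are available:

- strong monotonicity, for variational inequalities [12];
- uniform strong monotonicity of $\nabla_yf(\cdot,y)$ [19];
- strong monotonicity of $x\mapsto\nabla_yf(x,x)$ together with Lipschitz continuity of $\nabla_y f$ [7];
- a coercivity condition together with a growth condition [5].

Recent work on D-gap functions concentrates on error bounds and rates of convergence [1, 10]. These results leave aside problems in which some sublevel sets are bounded and others are not. We therefore ask: *at which level do the sublevel sets become unbounded, and what does this level say about the problem?*

The answer involves the perturbed problems

$$\text{find } y\in C \text{ s.t. } f(y+u,z)-f(y+u,y)\ge\langle v,z-y\rangle,\qquad\forall\,z\in C, \tag{EP$_{u,v}$}$$

where $u,v\in\mathbb R^n$. For a variational inequality, this amounts to replacing $C$ by $C+u$ and $F$ by $F-v$. We measure a perturbation by

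$$W_{\alpha,\beta}(u,v)=\frac{\beta-\alpha}{2}\left(\|u\|^2+\frac{\|v\|^2}{\alpha\beta}\right) \tag{1}$$

and set, with $\inf\emptyset=+\infty$,

$$\rho_{\alpha,\beta}=\inf\{\,W_{\alpha,\beta}(u,v)\ :\ \text{exactly one of } (EP) \text{ and } (EP_{u,v}) \text{ has a solution}\,\}. \tag{2}$$

This is a squared distance to ill-posedness, in the spirit of the one Renegar introduced for linear programs [13]. Our main result is that, if $\nabla_yf(\cdot,y)$ is monotone on $\mathbb R^n$ for all $y\in C$, then the D-gap function with Euclidean regularization satisfies

$$\liminf_{\|x\|\to+\infty}\varphi_{\alpha,\beta}(x)=\rho_{\alpha,\beta}.$$

The monotonicity assumption is equivalent to that of [5] when $C$ has interior points. No Lipschitz, growth or coercivity condition is needed. To the best of our knowledge, the identity is new even for monotone linear complementarity problems.

For unsolvable problems, the closest results we know concern the Douglas–Rachford operator. Its minimal displacement vector defines a perturbed problem through a simultaneous shift of arguments and values [3], and for convex programs this vector splits into two orthogonal parts [2]. A similar splitting appears below, for a different object and with a different proof.

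Section 2 relates D-gap functions to the perturbed problems. Section 3 describes the set of solvable perturbations, proves the identity and draws its consequences. Section 4 deals with the descent method of [5] on unbounded sets.

## 2 D-gap functions and perturbed problems

For $\sigma>0$ consider the gap function

$$\varphi_\sigma(x)=-\min\{\,f(x,y)+\sigma\|y-x\|^2/2\ :\ y\in C\,\}, \tag{3}$$

which is non-negative on $C$. Let $y_\sigma(x)$ be the unique minimizer in (3) and put $r_\sigma(x)=x-y_\sigma(x)$. The mapping $y_\sigma$ is continuous and its fixed points are the solutions of *(EP)*. The D-gap function $\varphi_{\alpha,\beta}=\varphi_\alpha-\varphi_\beta$ is continuously differentiable and non-negative on $\mathbb R^n$, and it vanishes exactly at the solutions. By [5, Lemma 2.1] it satisfies

$$\frac{\beta-\alpha}{2}\|r_\beta(x)\|^2+\frac\alpha2\|y_\alpha(x)-y_\beta(x)\|^2\ \le\ \varphi_{\alpha,\beta}(x)\ \le\ \frac{\beta-\alpha}{2}\|r_\alpha(x)\|^2. \tag{4}$$

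Let $g_x$ be the convex function which equals $f(x,\cdot)$ on $C$ and $+\infty$ elsewhere. Its subdifferential at $y\in C$ is $\partial g_x(y)=\nabla_yf(x,y)+N_C(y)$, where $N_C$ denotes the normal cone. Thus $x-u$ solves $(EP_{u,v})$ if and only if $v\in\partial g_x(x-u)$, and the optimality condition for (3) reads

$$\sigma r_\sigma(x)\in\partial g_x(x-r_\sigma(x)). \tag{5}$$

The first lemma needs no monotonicity of $f$. Part (a) is the integrated form of the classical formula for the derivative of a Moreau envelope with respect to its parameter.

**Lemma 2.1.** Let $0<\alpha<\beta$.

(a) For any $x\in\mathbb R^n$,
$$\varphi_{\alpha,\beta}(x)=\frac12\int_\alpha^\beta\|r_\sigma(x)\|^2\,d\sigma. \tag{6}$$

(b) As $x$ ranges over a sublevel set of $\varphi_{\alpha,\beta}$, the mappings $\sigma\mapsto r_\sigma(x)$ are uniformly bounded and uniformly Lipschitz continuous on $[\alpha,\beta]$.

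(c) If $x-u$ solves $(EP_{u,v})$, then $\varphi_{\alpha,\beta}(x)\le W_{\alpha,\beta}(u,v)$.

**Proof.** We omit the argument $x$. The monotonicity of $\partial g_x$ and (5) give $\langle\sigma r_\sigma-\sigma'r_{\sigma'},r_\sigma-r_{\sigma'}\rangle\le0$, and hence

$$\|r_\sigma-r_{\sigma'}\|\le|\sigma-\sigma'|\,\|r_{\sigma'}\|/\sigma. \tag{7}$$

In particular $r_\sigma$ is continuous in $\sigma$. Applying (4) on small intervals shows that $\sigma\mapsto\varphi_\sigma(x)$ has derivative $-\|r_\sigma\|^2/2$, which proves (a). On a sublevel set $r_\beta$ is bounded by (4), so (b) follows from (7).

In (c) we have $v\in\partial g_x(x-u)$. Putting $w=v/\sigma$, monotonicity gives $\langle r_\sigma-w,r_\sigma-u\rangle\le0$, that is, $\|r_\sigma-(u+w)/2\|\le\|u-w\|/2$. Therefore

$$\|r_\sigma\|^2\le\tfrac14\big(\|u+w\|+\|u-w\|\big)^2\le\|u\|^2+\|v\|^2/\sigma^2 .$$

It remains to use (6) and the equality

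$$W_{\alpha,\beta}(u,v)=\frac12\int_\alpha^\beta\big(\|u\|^2+\|v\|^2/\sigma^2\big)\,d\sigma. \tag{8}$$
□

The assumption made in [5] is

$$\langle\nabla_xf(x,y)-\nabla_xf(x,z),y-z\rangle\ge0,\qquad\forall\,x\in\mathbb R^n,\ \forall\,y,z\in C. \tag{9}$$

We work with the companion condition

$$\langle\nabla_yf(x,y)-\nabla_yf(x',y),x-x'\rangle\ge0,\qquad\forall\,x,x'\in\mathbb R^n,\ \forall\,y\in C, \tag{10}$$

which for a variational inequality means that $F$ is monotone on $\mathbb R^n$. Conditions of these two kinds are compared in [6]. We include a proof of the relationship we need.

**Lemma 2.2.** Condition (10) implies (9). The two are equivalent if $\operatorname{int}C\ne\emptyset$.

**Proof.** Take $x\in\mathbb R^n$, $y\in C$ and $w$ such that $y+w\in C$, and let $\chi(s,t)=f(x+sw,y+tw)$ on $\mathbb R\times[0,1]$. The derivative $\partial_t\chi$ is nondecreasing in $s$ if and only if

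$$\chi(s',t')-\chi(s',t)-\chi(s,t')+\chi(s,t)\ge0\qquad\text{whenever } s<s',\ t<t',$$

and this holds if and only if $\partial_s\chi$ is nondecreasing in $t$. The last property, for all $x,y,w$, is (9), while the first one follows from (10). Conversely, if $y\in\operatorname{int}C$, then $w$ can point in any direction and the first property yields (10) at $y$. Continuity extends it to all $y\in C$. □

Under (10), the mapping $G_u(y)=\nabla_yf(y+u,y)$ is monotone on $C$ for every $u$. Indeed,

$$\begin{aligned}\langle G_u(y)-G_u(z),y-z\rangle={}&\langle\nabla_yf(y+u,y)-\nabla_yf(z+u,y),y-z\rangle\\&+\langle\nabla_yf(z+u,y)-\nabla_yf(z+u,z),y-z\rangle,\end{aligned}$$

and both terms are non-negative. As $G_u$ is continuous, $T_u=G_u+N_C$ is maximal monotone, and the solution set of $(EP_{u,v})$ is $T_u^{-1}(v)$. Let $K_u$ be the closure of the range of $T_u$. We use two standard properties of maximal monotone mappings on $\mathbb R^n$ (see [15, Chapter 12]):

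- **(P1)** $K_u$ is nonempty and convex.
- **(P2)** $T_u^{-1}(v)$ is nonempty and bounded if and only if $v\in\operatorname{int}K_u$.

A third property follows:

- **(P3)** If $v$ belongs to the boundary $\operatorname{bd}K_u$, then there exist $v^k\in T_u(y^k)$ with $v^k\to v$ and $\|y^k\|\to+\infty$.

In fact, if $T_u^{-1}(v)$ is nonempty, it is unbounded by (P2). Otherwise, the closedness of the graph of $T_u$ forces $\|y^k\|\to+\infty$ whenever $T_u(y^k)\ni v^k\to v$.

## 3 Behaviour at infinity

Let $\mathcal D$ be the set of pairs $(u,v)$ such that $(EP_{u,v})$ is solvable, and let $K$ be its closure. For a variational inequality, $\mathcal D$ is a linear image of the range of the maximal monotone mapping $(x,p)\mapsto(F(x)+p,\,N_C^{-1}(p)-x)$, so the convexity of $K$ is classical. For a general bifunction, (P1) gives convexity only in $v$, and the dependence on $u$ has to be studied directly.

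Given $d$ in the recession cone $C^\infty$ of $C$, define

$$m_d(u)=\sup_{y\in C}\langle G_u(y),d\rangle,\qquad \ell_d(x)=\sup_{s\in\mathbb R,\ y\in C}\langle\nabla_yf(x+sd,y),d\rangle .$$

Both functions take values in $(-\infty,+\infty]$.

**Lemma 3.1.** Suppose (10) holds and let $d\in C^\infty$. Then,

(a) $m_d(u)=\sup_{y\in C}\ell_d(y+u)$, and $m_d(u+sd)=m_d(u)$ for all $s\in\mathbb R$;

(b) either $m_d\equiv+\infty$, or $m_d$ is finite and concave on $\mathbb R^n$;

(c) for any $x\in\mathbb R^n$ and $\sigma>0$,
$$\sigma\langle r_\sigma(x),d\rangle\le\ell_d(x)\le m_d(r_\sigma(x)). \tag{11}$$

**Proof.** Put $\psi(x,y)=\langle\nabla_yf(x,y),d\rangle$. For $z\in C$, the quantity $\psi(x+sd,z+td)$ is nondecreasing in $s\in\mathbb R$ by (10) and in $t\ge0$ by convexity. For $y,z\in C$, convexity also gives

$$\begin{aligned}t\,\psi(x,z+td)&\ge f(x,z+td)-f(x,z)\\&\ge f(x,y)-f(x,z)+\langle\nabla_yf(x,y),z-y\rangle+t\,\psi(x,y),\end{aligned}$$

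so that $\lim_{t\to+\infty}\psi(x,z+td)\ge\psi(x,y)$. Applying this with $x+sd$ in place of $x$ and using the monotonicity in $s$, we get

$$\ell_d(x)=\lim_{t\to+\infty}\psi(x+td,z+td)\qquad\text{for any } z\in C. \tag{12}$$

(a) For $z\in C$, (12) yields

$$\langle G_u(z),d\rangle\le\ell_d(z+u)=\lim_{t\to+\infty}\langle G_u(z+td),d\rangle\le m_d(u).$$

Taking the supremum over $z$ proves the first equality. The second one follows because $\ell_d$ is constant along $d$.

(b) Let $x=\lambda_1x_1+\lambda_2x_2$ with $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2=1$. Take $y\in C$ and $s<t$. Condition (10) at the points $x+td$ and $x_i+sd$ reads

$$\langle\nabla_yf(x+td,y),\,x-x_i+(t-s)d\rangle\ge\langle\nabla_yf(x_i+sd,y),\,x-x_i+(t-s)d\rangle .$$

When these inequalities are added with weights $\lambda_i$, the terms $x-x_i$ cancel on the left. Dividing by $t-s$ and letting $t\to+\infty$, we obtain

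$$\ell_d(x)\ge\lambda_1\psi(x_1+sd,y)+\lambda_2\psi(x_2+sd,y).$$

Now choose $y=z+sd$ with $z\in C$ and let $s\to+\infty$. By (12),

$$\ell_d(x)\ge\lambda_1\ell_d(x_1)+\lambda_2\ell_d(x_2).$$

By (a) and the convexity of $C$, the same inequality holds for $m_d$. If $m_d(u_1)=+\infty$ for some $u_1$, then $m_d\equiv+\infty$, since any $u$ is the midpoint of $u_1$ and $2u-u_1$.

(c) Every normal vector $p$ to $C$ satisfies $\langle p,d\rangle\le0$. Hence (5) gives $\sigma\langle r_\sigma(x),d\rangle\le\psi(x,y_\sigma(x))\le\ell_d(x)$. The other inequality follows from (a), since $x=y_\sigma(x)+r_\sigma(x)$. □

**Theorem 3.1.** Suppose (10) holds. Then $K$ is convex and

$$K=\{(u,v):v\in K_u\}=\{(u,v):\langle v,d\rangle\le m_d(u)\ \ \forall\,d\in C^\infty\}. \tag{13}$$

Moreover, $(u,v)\in\operatorname{int}K$ if and only if $v\in\operatorname{int}K_u$, that is, if and only if the solution set of $(EP_{u,v})$ is nonempty and bounded.

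**Proof.** We first compute the support function of $K_u$. At $d\in C^\infty$ it equals $m_d(u)$, because $\langle p,d\rangle\le0$ for all normal vectors $p$.

If $d\notin C^\infty$, take $y\in C$ with $y+d\notin C$, and let $z$ be the projection of $y+d$ onto $C$. Then $p=y+d-z$ belongs to $N_C(z)$ and $\langle p,d\rangle=\|p\|^2+\langle p,z-y\rangle>0$. Hence the support function is $+\infty$ at $d$.

By (P1), the second and third sets in (13) coincide. The third one is closed and convex by Lemma 3.1(b), while the second one lies between $\mathcal D$ and its closure. This proves (13).

Since every $K_u$ is nonempty, [14, Theorem 6.8] states that $(u,v)$ is in the relative interior of $K$ if and only if $v$ is in the relative interior of $K_u$. If some $K_u$ has interior points, then the affine hull of $K$ contains $\{u\}\times\mathbb R^n$ and projects onto the whole first factor, so it is $\mathbb R^{2n}$. Therefore $v\in\operatorname{int}K_u$ implies $(u,v)\in\operatorname{int}K$. The converse is obvious, and the last statement is (P2). □

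For a fixed $u$, the resulting test for a nonempty bounded solution set is known (see [8]). The additional information is the convexity in the pair $(u,v)$, which leads to the main result.

**Theorem 3.2.** Suppose (10) holds and let $0<\alpha<\beta$. Then,

(a) the equality
$$\liminf_{\|x\|\to+\infty}\varphi_{\alpha,\beta}(x)=\rho_{\alpha,\beta} \tag{14}$$
holds.

(b) If *(EP)* has no solution and $(\bar u,\bar v)$ is the minimizer of $W_{\alpha,\beta}$ over $K$, then $\langle\bar u,\bar v\rangle=0$ and
$$\varphi_{\alpha,\beta}(x)\ge\rho_{\alpha,\beta}+\frac12\int_\alpha^\beta\|r_\sigma(x)-\bar u-\bar v/\sigma\|^2\,d\sigma\qquad\forall\,x\in\mathbb R^n. \tag{15}$$
In particular, $\inf\varphi_{\alpha,\beta}=\rho_{\alpha,\beta}$.

**Proof.** We write $W$ and $\rho$ without subscripts. We prove the inequality $\le$ in (14) first, and then the opposite one separately for solvable and unsolvable problems.

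*Upper bound.* We may suppose that $\rho$ is finite. Theorem 3.1 gives $\operatorname{int}K\subset\mathcal D\subset K$. If *(EP)* is solvable, then $0\in K$ and $\rho$ is the minimum of $W$ over the complement of $\operatorname{int}K$. Otherwise $0\notin\operatorname{int}K$ and $\rho$ is the minimum of $W$ over $K$. Since $W$ is the square of a norm, in both cases $\rho=W(u,v)$ for some $(u,v)\in\operatorname{bd}K$.

By Theorem 3.1, $v\in\operatorname{bd}K_u$. Let $y^k$ and $v^k$ be given by (P3). Then $\|y^k+u\|\to+\infty$, and Lemma 2.1(c) gives

$$\varphi_{\alpha,\beta}(y^k+u)\le W(u,v^k)\to\rho .$$

*Lower bound for a solvable problem.* Suppose $\|x^k\|\to+\infty$ and $\varphi_{\alpha,\beta}(x^k)\to\lambda<+\infty$. Put $r^k_\sigma=r_\sigma(x^k)$ and $y^k_\sigma=y_\sigma(x^k)$. By Lemma 2.1(b), the vectors $r_\sigma^k$ are bounded uniformly in $k$ and $\sigma\in[\alpha,\beta]$. Passing to a subsequence, we have $x^k/\|x^k\|\to d$ and $r^k_\beta\to\hat r$. Then $y^k_\sigma/\|x^k\|\to d$ for every $\sigma\in[\alpha,\beta]$, so $d$ is a unit vector of $C^\infty$.

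Take $\sigma,\sigma'\in[\alpha,\beta]$ and $a\in C$. We have

$$\begin{aligned}\sigma\langle r^k_\sigma,y^k_\sigma-a\rangle+\sigma'\langle r^k_{\sigma'},y^k_{\sigma'}-y^k_\sigma\rangle&\ge f(x^k,y^k_{\sigma'})-f(x^k,a)\\&\ge\langle\nabla_yf(x^k,a),y^k_{\sigma'}-a\rangle\\&\ge\langle\nabla_yf(a+r^k_{\sigma'},a),y^k_{\sigma'}-a\rangle.\end{aligned}\tag{16}$$

The first inequality is the sum of two subgradient inequalities provided by (5), and the second is convexity. The third is (10), because $x^k-(a+r^k_{\sigma'})=y^k_{\sigma'}-a$.

Suppose that $r^k_\sigma\to r$ and $r^k_{\sigma'}\to r'$ along a further subsequence. The second term on the left of (16) is bounded. Dividing by $\|x^k\|$, passing to the limit and taking the supremum over $a$, we get $\sigma\langle r,d\rangle\ge m_d(r')$. On the other hand, (5) says that $(r^k_\sigma,\sigma r^k_\sigma)\in\mathcal D$. Hence $(r,\sigma r)\in K$, and $\sigma\langle r,d\rangle\le m_d(r)$ by (13). As $\sigma$ and $\sigma'$ can be exchanged,

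$$m_d(r)\ge\sigma\langle r,d\rangle\ge m_d(r')\ge\sigma'\langle r',d\rangle\ge m_d(r).$$

Choose $\sigma'=\beta$ and put $c=\beta\langle\hat r,d\rangle$. For every $\sigma\in[\alpha,\beta]$, every cluster point $r$ of $\{r^k_\sigma\}$ therefore satisfies

$$\sigma\langle r,d\rangle=m_d(r)=c. \tag{17}$$

By Lemma 3.1(b), $m_d$ is finite and continuous, so $U=\{u:m_d(u)=c\}$ has an element $\hat u$ of least norm. By (17) and Lemma 3.1(a), $r-\langle r,d\rangle d\in U$. Consequently

$$\|r\|^2=\|r-\langle r,d\rangle d\|^2+\langle r,d\rangle^2\ge\|\hat u\|^2+c^2/\sigma^2 .$$

Fatou's lemma, (6) and (8) now give $\lambda\ge W(\hat u,cd)$. For any $\epsilon>0$ the pair $(\hat u,(c+\epsilon)d)$ violates the inequality in (13), so the corresponding problem is unsolvable. Letting $\epsilon\to0$, we conclude that $\lambda\ge W(\hat u,cd)\ge\rho$.

*Lower bound for an unsolvable problem.* Now $\rho=W(\bar u,\bar v)$. Put $d=-\bar v$. Since $K$ is convex, the optimality of $(\bar u,\bar v)$ means

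$$\langle v,d\rangle\le-\|\bar v\|^2+\alpha\beta\langle\bar u,u-\bar u\rangle\qquad\forall\,(u,v)\in K .$$

Thus the support function of $K_u$ is finite at $d$. The proof of Theorem 3.1 then shows that $d\in C^\infty$ and

$$m_d(u)\le-\|\bar v\|^2+\alpha\beta\langle\bar u,u-\bar u\rangle\qquad\forall\,u\in\mathbb R^n, \tag{18}$$

with equality at $u=\bar u$. Taking $u=\bar u\pm d$ and using Lemma 3.1(a), we obtain $\langle\bar u,\bar v\rangle=0$.

Fix $x\in\mathbb R^n$ and put $b=\ell_d(x)+\|\bar v\|^2$. This number does not depend on $\sigma$, and it is finite by (11) and (18). The same two relations give

$$\langle r_\sigma(x)-\bar v/\sigma,\ \bar v/\sigma\rangle\ge-\frac b{\sigma^2},\qquad\langle r_\sigma(x)-\bar u,\ \bar u\rangle\ge\frac b{\alpha\beta}.$$

Let $\bar r_\sigma=\bar u+\bar v/\sigma$. Adding these inequalities and using the orthogonality of $\bar u$ and $\bar v$, we get

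$$\langle r_\sigma(x)-\bar r_\sigma,\bar r_\sigma\rangle\ge b\left(\frac1{\alpha\beta}-\frac1{\sigma^2}\right).$$

The right-hand side has integral zero over $[\alpha,\beta]$. Therefore (15) follows from (6) and (8) by integrating

$$\|r_\sigma(x)\|^2=\|\bar r_\sigma\|^2+\|r_\sigma(x)-\bar r_\sigma\|^2+2\langle r_\sigma(x)-\bar r_\sigma,\bar r_\sigma\rangle .$$

Together with the upper bound, (15) gives both (14) and $\inf\varphi_{\alpha,\beta}=\rho$. □

The sublevel set $\{x:\varphi_{\alpha,\beta}(x)\le\epsilon\}$ is thus bounded for $\epsilon<\rho_{\alpha,\beta}$ and unbounded for $\epsilon>\rho_{\alpha,\beta}$. For the ratio $\varphi_{\alpha,\beta}/(\beta-\alpha)$, which governs the method of [5], the critical level depends on the parameters only through the product $\alpha\beta$.

**Example 3.1.** Let $C$ be a closed convex cone with polar $C^\circ$, and let $f(x,y)=\langle Px+Qy+q,y-x\rangle$ with $Q$ and $P^T-Q$ positive semidefinite. Then (10) holds and $G_u(y)=(P+Q)y+(P-Q^T)u+q$. Hence $m_d$ is finite exactly when $(P+Q)^Td\in C^\circ$, and in that case $m_d(u)=\langle(P-Q^T)u+q,d\rangle$. So (13) describes $K$ as an intersection of half-spaces. If the problem is solvable, then (14) becomes

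$$\liminf_{\|x\|\to+\infty}\varphi_{\alpha,\beta}(x)=\frac{\beta-\alpha}2\,\inf\left\{\frac{\langle q,d\rangle^2}{\alpha\beta\|d\|^2+\|(P^T-Q)d\|^2}\ :\ d\in C\setminus\{0\},\ (P+Q)^Td\in C^\circ\right\}.$$

For the complementarity problem with $C=\mathbb R^2_+$ and $F(x)=(x_2-1,\,1-x_1)$, only the direction $d=(0,1)$ matters, and the value is $(\beta-\alpha)/(2+2\alpha\beta)$. Perturbations with $u=0$ would give the larger value $(\beta-\alpha)/(2\alpha\beta)$. The shifts therefore cannot be left out of (2).

### 3.1 Bounded sublevel sets

Although the shifts affect the value of the critical level, they do not affect whether it is finite.

**Corollary 3.1.** Suppose (10) holds and let $0<\alpha<\beta$.

(a) The following statements are equivalent:

- (i) all the sublevel sets of $\varphi_{\alpha,\beta}$ are bounded;
- (ii) for every $v\in\mathbb R^n$, the equilibrium problem with bifunction $f(x,y)-\langle v,y-x\rangle$ is solvable;
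- (iii) $\sup_{y\in C}\langle\nabla_yf(y,y),d\rangle=+\infty$ for every nonzero $d\in C^\infty$.

(b) The solution set of *(EP)* is nonempty and bounded if and only if the sublevel set of $\varphi_{\alpha,\beta}$ at some level $\epsilon>\inf\varphi_{\alpha,\beta}$ is bounded.

**Proof.** (a) Since $\mathcal D$ is nonempty, (14) shows that (i) is equivalent to $\mathcal D=\mathbb R^{2n}$. This implies (ii), and (ii) implies (iii) by (13). If (iii) holds, Lemma 3.1(b) gives $m_d\equiv+\infty$ for all nonzero $d\in C^\infty$. Then $K=\mathbb R^{2n}$, and hence $\mathcal D\supset\operatorname{int}K=\mathbb R^{2n}$.

(b) Such a level exists if and only if $\inf\varphi_{\alpha,\beta}<\rho_{\alpha,\beta}$. By Theorem 3.2(b), this happens exactly when *(EP)* is solvable and $\rho_{\alpha,\beta}>0$, that is, when $0\in\operatorname{int}K$. Theorem 3.1 completes the proof. □

Condition (iii) holds if $x\mapsto\nabla_yf(x,x)$ is strongly monotone on $C$. It also holds under the coercivity condition of [5],

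$$\exists\,y\in C\ \text{ s.t. }\lim_{\|x\|\to+\infty}f(x,y)/\|x\|=-\infty. \tag{19}$$

To see this, take $x=y+td$ in the inequality $f(x,y)\ge\langle\nabla_yf(x,x),y-x\rangle$. Under (10), the corollary therefore contains the criteria of [5, 7, 12, 19]. It also shows that the Lipschitz condition of [7] and the linear growth condition on $\nabla_yf(x,x)$ of [5] are then unnecessary.

The next example shows that (10) cannot be replaced by the monotonicity of $f$, nor by (9) when $C$ has empty interior.

**Example 3.2.** Take $C=\mathbb R$, $\theta(t)=(\max\{1+t,0\}^2-1)/2$ and

$$f(x,y)=e^{2x}\theta(y-x)+\min\{x,0\}^3(y-x).$$

The quantity $\theta(t)+e^{2t}\theta(-t)$ is at most $t^3-t^2\le0$ for $t\in[0,1]$, and it equals $t+t^2/2-e^{2t}/2\le0$ for $t\ge1$. Hence $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ for all $x,y$. Conditions (19), (ii) and (iii) hold as well. However, $\nabla_yf(x,x-1)=0$ for $x\ge0$, so Lemma 2.1(c) gives $\varphi_{\alpha,\beta}(x)\le(\beta-\alpha)/2$ on the whole half-line.

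Now take $C=\mathbb R\times\{0\}$ and $f(x,y)=(1-x_2)^2x_1(y_1-x_1)$. Conditions (9), (ii) and (iii) hold, but $\varphi_{\alpha,\beta}=(\beta-\alpha)/2$ on the line $x_2=1$.

Formula (14) refers to the Euclidean regularization. In contrast, Corollary 3.1(a) holds for all the auxiliary bifunctions $h$ admitted in [5], and so does part (b) for solvable problems. Indeed, let $\tau$ and $L$ be the constants of $h$ in [5], let $y$ minimize $f(x,\cdot)+\sigma h(x,\cdot)$ over $C$, and put $s=x-y$. The vector $p=-\sigma\nabla_yh(x,y)$ belongs to $\partial g_x(y)$ and satisfies $\|p\|\le\sigma L\|s\|$ and $\langle p,s\rangle\ge2\sigma\tau\|s\|^2$. The monotonicity of $\partial g_x$ gives

$$2\sigma\tau\|s\|^2+\|r_1(x)\|^2\le(1+\sigma L)\,\|s\|\,\|r_1(x)\| .$$

By [5, Lemma 2.1], each of these D-gap functions then lies between two positive multiples of $\|r_1(x)\|^2$.

For the gap function on $C$, the critical level involves only linear perturbations.

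**Corollary 3.2.** Suppose (10) holds, $C$ is unbounded and $\alpha>0$. Then

$$\liminf_{x\in C,\ \|x\|\to+\infty}\varphi_\alpha(x)=\inf\{\,\|v\|^2/(2\alpha)\ :\ v\in\operatorname{bd}K_0\,\}.$$

**Proof.** If $v\in T_0(y)$, then $f(y,z)\ge\langle v,z-y\rangle$ on $C$, and so $\varphi_\alpha(y)\le\|v\|^2/(2\alpha)$. Thus (P3) gives the inequality $\le$.

Conversely, suppose the left-hand side $\lambda$ is finite. Since $\varphi_\alpha\ge\varphi_{\alpha,\beta}$ on $C$, for each $\beta>\alpha$ we have $\lambda\ge\rho_{\alpha,\beta}=W_{\alpha,\beta}(u_\beta,v_\beta)$ for some $(u_\beta,v_\beta)\in\operatorname{bd}K$. As $\beta\to+\infty$, $u_\beta$ tends to $0$ and $v_\beta$ stays bounded. Any cluster point $v$ of $v_\beta$ satisfies $\|v\|^2/(2\alpha)\le\lambda$ and $(0,v)\in\operatorname{bd}K$. By Theorem 3.1, $v\in\operatorname{bd}K_0$. □

### 3.2 Unsolvable problems

The derivative-free methods of [5, 7, 9] build their search directions from the vectors $y_\alpha-y_\beta$ and $\beta r_\beta-\alpha r_\alpha$. When there is no solution, these two vectors recover the two components of the optimal perturbation.

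**Corollary 3.3.** Suppose (10) holds and *(EP)* has no solution, and let $(\bar u,\bar v)$ be as in Theorem 3.2(b). If $\varphi_{\alpha,\beta}(x^k)\to\inf\varphi_{\alpha,\beta}$, then

$$y_\alpha(x^k)-y_\beta(x^k)\to-\frac{\beta-\alpha}{\alpha\beta}\,\bar v,\qquad\beta r_\beta(x^k)-\alpha r_\alpha(x^k)\to(\beta-\alpha)\,\bar u .$$

Moreover, $-\bar v\in C^\infty$ and

$$f(x,x-\bar v)\le-\frac{2\alpha\beta}{\beta-\alpha}\,\inf\varphi_{\alpha,\beta}\qquad\forall\,x\in C. \tag{20}$$

**Proof.** By (15), the mappings $\sigma\mapsto r_\sigma(x^k)$ converge to $\sigma\mapsto\bar u+\bar v/\sigma$ in $L^2(\alpha,\beta)$. By Lemma 2.1(b) the convergence is uniform, and evaluating at $\alpha$ and $\beta$ gives the two limits.

The inclusion $d=-\bar v\in C^\infty$ was proved together with (18). For $x\in C$, convexity, Lemma 3.1(a) and (18) yield

$$f(x,x+d)\le\langle\nabla_yf(x,x+d),d\rangle\le\ell_d(x)\le m_d(0)\le-\|\bar v\|^2-\alpha\beta\|\bar u\|^2,$$

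which is (20). □

Thus, if the infimum is positive, the search direction of [5] converges along any minimizing sequence to a direction which shows, for all feasible points at once, that none of them is a solution. The corollary does not provide a method for generating such a sequence.

## 4 Descent method on unbounded sets

Put

$$e_{\alpha,\beta}(x)=\langle\alpha r_\alpha(x)-\beta r_\beta(x),\ y_\alpha(x)-y_\beta(x)\rangle .$$

Under (9), and hence under (10), [5, Theorem 3.1(a)] states that

$$\langle\nabla\varphi_{\alpha,\beta}(x),y_\alpha(x)-y_\beta(x)\rangle\le-e_{\alpha,\beta}(x)\le0\qquad\forall\,x\in\mathbb R^n. \tag{21}$$

The method below is the one of [5], except for the choice of $z^0$ at Step 1. The original rule takes $z^0=x^{k-1}$ if this point is feasible and any point of $C$ otherwise.

**Algorithm**

**Step 0.** Select $\gamma\in(0,1)$, $0<\delta<\eta<1$, positive sequences $\alpha_k\downarrow0$ and $\varepsilon_k\downarrow0$, a value $\beta_0>\alpha_0$ and a point $x^0\in C$. Put $k=1$.

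**Step 1.** Select $z^0\in C$ and then $\beta_k\ge\beta_0$ such that

$$\varphi_{\alpha_k}(z^0)\le\varphi_{\alpha_k}(x^0),\qquad\varphi_{\alpha_k,\beta_k}(z^0)/(\beta_k-\alpha_k)\le\varepsilon_k. \tag{22}$$

Put $j=0$.

**Step 2.** If $y_{\alpha_k}(z^j)=z^j$, then STOP. Otherwise put $d^j=y_{\alpha_k}(z^j)-y_{\beta_k}(z^j)$.

**Step 3.** If

$$e_{\alpha_k,\beta_k}(z^j)<\eta\,\varphi_{\alpha_k,\beta_k}(z^j)/(\beta_k-\alpha_k), \tag{23}$$

make a null step: put $x^k=z^j$, increase $k$ and return to Step 1. Otherwise let $t_j$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that

$$\varphi_{\alpha_k,\beta_k}(z^j+td^j)\le\big(1-\delta t/(\beta_k-\alpha_k)\big)\,\varphi_{\alpha_k,\beta_k}(z^j),$$

put $z^{j+1}=z^j+t_jd^j$, increase $j$ and return to Step 2.

Step 1 can always be carried out. One may keep the point given by the original rule if it satisfies the first inequality in (22), and go back to $x^0$ if it does not. Since $\varphi_{\alpha_k,\beta}\le\varphi_{\alpha_k}$ on $C$, any large $\beta_k$ satisfies the second inequality. The line search is finite by (21), because $\delta<\eta$.

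On an unbounded set, bounded sublevel sets are not enough for the convergence of the original method.

**Example 4.1.** Let $C$ be any unbounded closed convex set, let $x^0\in C$ and let $d\in C^\infty$ be nonzero. Consider the variational inequality with $F(x)=x-x^0-d$. It is strongly monotone, its solution is $x^0+d$, and all the sublevel sets are bounded.

For every $\sigma$ we have $y_\sigma(x^0)=x^0+d/\sigma$. Hence $e_{\alpha,\beta}(x^0)=0<\varphi_{\alpha,\beta}(x^0)$ for all $\alpha<\beta$. The original method therefore makes only null steps, and $x^k=x^0$ for all $k$. In particular, the boundedness of $\{\beta_k\}$ cannot be removed from [5, Theorem 3.3].

No rule for the parameters alone can repair the method in general. If $C=\mathbb R^2$ and $F(x)=(x_2,-x_1)$, then every $\varphi_{\alpha,\beta}$ is a multiple of $\|x\|^2$ and the search direction is orthogonal to $x$.

In Example 4.1, $f(x^0,\cdot)$ is unbounded below on $C$. Once this is excluded, the safeguard (22) gives convergence with no hypothesis on $\{\beta_k\}$, and a nonempty bounded solution set takes the place of bounded sublevel sets.

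**Theorem 4.1.** Suppose (10) holds.

(a) If finitely many null steps are made, then either the algorithm stops at a solution of *(EP)* or the whole final sequence $\{z^j\}$ converges to a solution. This is true also with the original Step 1.

(b) If infinitely many null steps are made and $f(x^0,\cdot)$ is bounded below on $C$, then $\varphi_{\alpha,\beta}(x^k)=O(\alpha_k+\varepsilon_k)$ for any fixed $0<\alpha<\beta$, and every cluster point of $\{x^k\}$ solves *(EP)*. If in addition the solution set is nonempty and bounded, then $\{x^k\}$ is bounded and its distance from the solution set tends to zero.

**Proof.** (a) The stopping test is met only at solutions. Suppose that $\{z^j\}$ is infinite for a fixed $k$, and write $\alpha=\alpha_k$, $\beta=\beta_k$, $\kappa=\delta/(\beta-\alpha)$ and $\phi_j=\varphi_{\alpha,\beta}(z^j)>0$. We use the standard finite-length argument. The line search and (4) give

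$$\sqrt{\phi_j}-\sqrt{\phi_{j+1}}\ge\frac{\phi_j-\phi_{j+1}}{2\sqrt{\phi_j}}\ge\frac\kappa2\,t_j\sqrt{\phi_j}\ge\frac\kappa2\sqrt{\frac\alpha2}\ \|z^{j+1}-z^j\|. \tag{24}$$

Hence $z^j$ converges to some $z^*$, and $d^j\to d^*=y_\alpha(z^*)-y_\beta(z^*)$.

Suppose $\varphi_{\alpha,\beta}(z^*)>0$. Then (24) forces $t_j\to0$, so the step $t_j/\gamma$ is rejected for all large $j$. By the mean value theorem and continuity,

$$\langle\nabla\varphi_{\alpha,\beta}(z^*),d^*\rangle\ge-\delta\,\varphi_{\alpha,\beta}(z^*)/(\beta-\alpha).$$

Since (23) fails at every $z^j$, (21) shows that the left-hand side is at most $-\eta\,\varphi_{\alpha,\beta}(z^*)/(\beta-\alpha)$. This contradicts $\delta<\eta$.

(b) Let $B=-\inf_{y\in C}f(x^0,y)$. Step 3 never increases the current D-gap function, so (22) gives

$$\varphi_{\alpha_k,\beta_k}(x^k)\le\varphi_{\alpha_k}(x^0)\le B,\qquad\varphi_{\alpha_k,\beta_k}(x^k)\le(\beta_k-\alpha_k)\,\varepsilon_k .$$

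Put $u^k=r_{\beta_k}(x^k)$ and $v^k=\alpha_kr_{\alpha_k}(x^k)$. The two terms on the left of (4) yield

$$\|u^k\|^2\le2\varepsilon_k,\qquad\|v^k\|\le\alpha_k\|u^k\|+\sqrt{2B\alpha_k}. \tag{25}$$

Write $g=g_{x^k}$, $y=y_{\alpha_k}(x^k)$, $z=y_{\beta_k}(x^k)$, $w=y_1(x^k)$ and $r^k=r_1(x^k)$. By (5),

$$g(w)-g(y)\ge\langle v^k,w-y\rangle,\qquad g(y)-g(z)\ge\langle\beta_ku^k,y-z\rangle,\qquad g(z)-g(w)\ge\langle r^k,z-w\rangle .$$

Adding these inequalities, and using $z-w=r^k-u^k$ and (23), we get

$$\langle r^k-v^k,r^k-u^k\rangle\le e_{\alpha_k,\beta_k}(x^k)\le\varepsilon_k .$$

Equivalently, $\|r^k-(u^k+v^k)/2\|^2\le\|u^k-v^k\|^2/4+\varepsilon_k$. Hence, by (25),

$$\|r^k\|^2\le\|u^k\|^2+\|v^k\|^2+2\varepsilon_k=O(\alpha_k+\varepsilon_k).$$

Lemma 2.1(c) and (5) give $\varphi_{\alpha,\beta}(x^k)\le W_{\alpha,\beta}(r^k,r^k)$, which proves the estimate. By continuity, every cluster point of $\{x^k\}$ solves *(EP)*.

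If the solution set is nonempty and bounded, Corollary 3.1(b) provides a bounded sublevel set of $\varphi_{\alpha,\beta}$ at a positive level. It contains $x^k$ for all large $k$, and the last claim follows. □

For a complementarity problem, the hypothesis on $x^0$ just asks for a point of the cone at which $F$ belongs to the dual cone. For instance, Theorem 4.1 applies to the two-dimensional problem of Example 3.1 with $x^0=(0,1)$. That problem lies outside the scope of [5, Theorem 3.3], because each of its D-gap functions has unbounded sublevel sets.

## References

[1] Alshahrani, M.: A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems. arXiv:2606.22869 (2026)

[2] Banjac, G.: On the minimal displacement vector of the Douglas–Rachford operator. Oper. Res. Lett. 49, 197–200 (2021)

[3] Bauschke, H.H., Hare, W.L., Moursi, W.M.: Generalized solutions for the sum of two maximally monotone operators. SIAM J. Control Optim. 52, 1034–1047 (2014)

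[4] Bigi, G., Castellani, M., Pappalardo, M., Passacantando, M.: Existence and solution methods for equilibria. European J. Oper. Res. 227, 1–11 (2013)

[5] Bigi, G., Passacantando, M.: D-gap functions and descent techniques for solving equilibrium problems. J. Global Optim. 62, 183–203 (2015)

[6] Bigi, G., Passacantando, M.: Twelve monotonicity conditions arising from algorithms for equilibrium problems. Optim. Methods Softw. 30, 323–337 (2015)

[7] Cherugondi, C.: A note on D-gap functions for equilibrium problems. Optimization 62, 211–226 (2013)

[8] Crouzeix, J.-P.: Pseudomonotone variational inequality problems: existence of solutions. Math. Program. 78, 305–314 (1997)

[9] Konnov, I.V., Pinyagina, O.V.: D-gap functions for a class of equilibrium problems in Banach spaces. Comput. Methods Appl. Math. 3, 274–286 (2003)

[10] Li, M.H., Meng, K.W., Yang, X.Q.: Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. J. Global Optim. (2025) doi: 10.1007/s10898-025-01558-6

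[11] Peng, J.-M.: Equivalence of variational inequality problems to unconstrained minimization. Math. Program. 78, 347–355 (1997)

[12] Qu, B., Wang, C.Y., Zhang, J.Z.: Convergence and error bound of a method for solving variational inequality problems via the generalized D-gap function. J. Optim. Theory Appl. 119, 535–552 (2003)

[13] Renegar, J.: Some perturbation theory for linear programming. Math. Program. 65, 73–91 (1994)

[14] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[15] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

[16] Solodov, M.V., Tseng, P.: Some methods based on the D-gap function for solving monotone variational inequalities. Comput. Optim. Appl. 17, 255–277 (2000)

[17] Yamashita, N., Taji, K., Fukushima, M.: Unconstrained optimization reformulations of variational inequality problems. J. Optim. Theory Appl. 92, 439–456 (1997)

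[18] Zhang, L., Han, J.Y.: Unconstrained optimization reformulations of equilibrium problems. Acta Math. Sin. (Engl. Ser.) 25, 343–354 (2009)

[19] Zhang, L., Wu, S.-Y.: An algorithm based on the generalized D-gap function for equilibrium problems. J. Comput. Appl. Math. 231, 403–411 (2009)
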